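\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\FR}{\mathcal{FR}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\title{From Regret to Stability in Online Learning\\ by Ignoring Most of the Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Saha, Jain and Tewari: if some online algorithm has bounded (that is, sublinear) regret, then some stable algorithm has bounded regret and bounded forward regret. The known proof cuts time into batches and averages the losses in each batch. We give a shorter one. Show the given algorithm each loss with a small probability, and hide the loss otherwise. Stability is then immediate, and the regret bound takes one line. The sampling device comes from label efficient prediction. Here it also strengthens the theorem: the new algorithm is uniformly stable, and the loss class need not be closed under averaging. We also give horizon-free and deterministic versions.
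\end{abstract}

\section{Introduction}

For iid data, every learnable problem has a stable learning algorithm \cite{SSSS}. Saha, Jain and Tewari \cite{SJT} proved an online counterpart, for Lipschitz losses on a bounded set and without convexity. It has two parts. First, a stable algorithm has bounded regret exactly when it has bounded \emph{forward regret}, in which each loss is evaluated at the next move. This follows at once from the Lipschitz condition. The second and main part says that any algorithm with bounded regret can be replaced by one with all three properties.

Their proof of the main part is by batching, which is also the simplest earlier proof we know. It partitions time into batches, builds an averaged loss for each batch, checks that these new losses are admissible, regroups the regret batch by batch, and bounds the unfinished batch separately.

None of these steps is needed. Suppose that the algorithm sees each loss with probability $p$. Then it moves with probability at most $p$ per round. Also, its move is made before the coin is tossed, so its expected regret on the rounds it sees is exactly $p$ times its expected regret on all rounds, against any fixed comparator. These two facts prove the theorem.

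Section~\ref{sec:setup} fixes the model and Section~\ref{sec:related} credits the ideas we use. Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:variants} treats three variants, none of which is used in that proof, and Section~\ref{sec:conclusion} concludes.

\section{Setup}\label{sec:setup}

Let $\Cc\subset\mathbb{R}^d$ be a nonempty set of diameter $D<\infty$ in a norm $\|\cdot\|$, and let $\F$ be a class of $L$-Lipschitz real functions on $\Cc$. In round $t=1,\dots,T$:
\begin{itemize}
\item the learner picks $w_t\in\Cc$;
\item the adversary reveals $\ell_t\in\F$, and the learner pays $\ell_t(w_t)$.
\end{itemize}
We write $h_t(u)=\ell_t(w_t)-\ell_t(u)$ for $u\in\Cc$, so that $|h_t(u)|\le LD$.

As in \cite{SJT}, algorithms may be randomized, in which case all quantities are taken in expectation. An adversary is \emph{oblivious} if it fixes the losses in advance, and \emph{responsive} if it chooses $\ell_t$ after seeing $w_1,\dots,w_t$. We treat both kinds. Against a deterministic algorithm they are equally strong.

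\section{Related Work}\label{sec:related}

Ross and Bagnell \cite{RB} showed that stability implies bounded regret for several families of algorithms. The general statements proved below are Theorems 1 and 2 of \cite{SJT}. Batching goes back at least to Merhav et al.\ \cite{MOSW}, and Arora, Dekel and Tewari \cite{ADT} use it as a general reduction. For experts and for convex losses, specially designed algorithms trade switches against regret at better rates \cite{KV,AT,SK}, but they do not start from an arbitrary learner.

Updating only on randomly chosen rounds is not our idea. The closest earlier work is the lazy label efficient forecaster of Cesa-Bianchi, Lugosi and Stoltz \cite{CLS}, a form of exponential weights that changes its action only after a random query. Its relevance to limited switching is discussed in \cite{AT}. Raman, Subedi and Tewari \cite{RST} run an arbitrary learner on a Bernoulli sample within their learnability reductions, using the same independence step as \eqref{eq:key} below. Attias, Hanneke and Ramaswami \cite{AHR} use a similar simulation to save oracle calls. Our contribution is to observe that this device alone proves the theorem of \cite{SJT}, in a stronger form, and to derive the variants in Section~\ref{sec:variants}.

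The adversary that penalizes the learner's current move is Cover's \cite{Cov}. The one that penalizes the previous move is standard in work on switching \cite{AT}.

\section{Three conditions on an online algorithm}\label{sec:main}

The following notions are those of \cite{SJT}. All bounds are uniform over the adversaries under consideration.
\begin{itemize}
\item \textbf{Online Stability:} $\St(T)=\E\sum_{t=1}^T\|w_t-w_{t+1}\|$. An algorithm is \emph{stable} if $\St(T)=o(T)$. It is \emph{uniformly stable} if $\E\|w_t-w_{t+1}\|\le\gamma_t$ for a fixed sequence $\gamma_t\to0$. This implies that it is stable.
\item \textbf{Forward Regret:} $\FR(T)=\E\sup_{u\in\Cc}\sum_{t=1}^T[\ell_t(w_{t+1})-\ell_t(u)]$.
\item \textbf{Regret:} $\Reg(T)=\E\sup_{u\in\Cc}\sum_{t=1}^T h_t(u)$.
\end{itemize}
Either regret is called \emph{bounded} if it is at most $o(T)$. Thus $\A$ has bounded regret when for every $\varepsilon>0$ there is a constant $c_\varepsilon\ge0$ with
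\begin{equation}\label{eq:hyp}
\Reg_\A(n)\le\varepsilon n+c_\varepsilon\qquad\text{for all }n\ge0.
\end{equation}
For a fixed loss sequence $\sum_t\ell_t(u)$ is not random, so $\Reg(T)=\sup_u\E\sum_t h_t(u)$.

\subsection{Connections between the conditions}

We repeat the easy part, with the argument of \cite{SJT}, to keep the paper self-contained.

\begin{theorem}\label{thm:equiv}
Every algorithm satisfies $|\Reg(T)-\FR(T)|\le L\,\St(T)$. Hence a stable algorithm has bounded regret if and only if it has bounded forward regret.
\end{theorem}
\begin{proof}
The difference is $\E\sum_t[\ell_t(w_t)-\ell_t(w_{t+1})]$, and each $\ell_t$ is $L$-Lipschitz.
\end{proof}

Now comes the main theorem. As in \cite{SJT}, the algorithm we construct knows $T$. Theorem~\ref{thm:anytime} removes this need.

\begin{theorem}\label{thm:main}
Let $\F$ be the class of $L$-Lipschitz functions on $\Cc$, and let $\A$ have bounded regret. Then some uniformly stable algorithm $\A'$ has bounded regret and bounded forward regret, against the same kind of adversary. For oblivious adversaries, this holds for every subclass $\F$ as well.
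\end{theorem}
\begin{proof}
First let the adversary be oblivious. Let $Z_1,\dots,Z_T\in\{0,1\}$ be fresh independent coins with mean $p=T^{-1/2}$. In round $t$, the algorithm $\A'$ plays the current move of $\A$, and then passes $\ell_t$ to $\A$ if $Z_t=1$. If $Z_t=0$, it leaves $\A$ and its move untouched.

\textbf{Stability:} $\E\|w_t-w_{t+1}\|\le D\,\E Z_t=D/\sqrt T$.

\textbf{Regret:} Fix $u\in\Cc$. The coin $Z_t$ is independent of $h_t(u)$. Given all the coins, the rounds with $Z_t=1$ are a run of $\A$ on a fixed sequence of $\sum_tZ_t$ losses, to which \eqref{eq:hyp} applies. Therefore
\begin{equation}\label{eq:key}
p\,\E\sum_{t=1}^T h_t(u)=\E\sum_{t=1}^T Z_th_t(u)\le\varepsilon\,\E\sum_{t=1}^TZ_t+c_\varepsilon=\varepsilon pT+c_\varepsilon .
\end{equation}
So $\Reg_{\A'}(T)\le\varepsilon T+c_\varepsilon\sqrt T$ for every $\varepsilon>0$. Theorem~\ref{thm:equiv} now bounds the forward regret.

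A responsive adversary can play $\ell_t=-L\|\cdot-w_t\|$. Then $h_t(a)+h_t(b)\ge L\|a-b\|$ for all $a,b\in\Cc$, so $\Reg_\A(T)\ge LDT/2$. The hypothesis therefore forces $LD=0$, and any constant algorithm serves as $\A'$.
\end{proof}

\paragraph{Scope.} The last paragraph of the proof covers every deterministic $\A$, and gives a deterministic $\A'$. It shows that learning the full Lipschitz class requires randomization in any case. Smaller classes can have nontrivial deterministic learners, and Theorems~\ref{thm:convex} and~\ref{thm:det} cover all such classes.

No version of the theorem holds for the intermediate adversary, which sees only $w_1,\dots,w_{t-1}$. Playing $\ell_t=-L\|\cdot-w_{t-1}\|$, with any $w_0\in\Cc$, it obtains
\[
h_t(a)+h_t(b)\ge L\|a-b\|-2L\|w_t-w_{t-1}\|.
\]
So every stable algorithm has linear regret when $LD>0$. Yet on a two-point set, randomized exponential weights has regret $O(\sqrt T)$ against all such adversaries \cite[Chapter 4]{CL}.

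\paragraph{Rates.} Batches of length $B$ give stability $DT/B$ and regret $B\,\Reg_\A(\lfloor T/B\rfloor)+LDB$ \cite{SJT}. If $\Reg_\A\le\rho$ with $\rho$ concave on $[0,\infty)$, then $p=1/B$ and Jensen's inequality in \eqref{eq:key} give stability $DT/B$ and regret $B\rho(T/B)$. This is the same trade-off without the remainder term. Moreover, every step has expected length at most $D/B$, whereas a batched algorithm may jump by $D$ at the end of each batch.

\paragraph{Tuned algorithms.} One may also start from a family $\A_1,\A_2,\dots$ in which $\A_n$ satisfies \eqref{eq:hyp} only at its own horizon $n$. Run these one after another. After $n$ rounds, at most $\sqrt{2n}$ runs are complete and the current run has used at most $\sqrt{2n}$ rounds. This single algorithm has regret at most $\varepsilon n+(c_\varepsilon+LD)\sqrt{2n}$, so it can serve as $\A$.

\section{Analysis of three variants}\label{sec:variants}

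In this section $\F$ is an arbitrary class of $L$-Lipschitz functions.

\subsection{Unknown horizon}

It suffices to let the sampling probability decay slowly. No restarts are needed.

\begin{theorem}\label{thm:anytime}
Let $\A$ have bounded regret against oblivious adversaries. Define $\A'$ as above, with $\E Z_t=p_t=1/(1+\ln t)$. Against these adversaries, $\A'$ is uniformly stable and has bounded regret and bounded forward regret.
\end{theorem}
\begin{proof}
\textbf{Stability:} $\E\|w_t-w_{t+1}\|\le Dp_t\to0$.

\textbf{Regret:} Put $P_T=\sum_{t\le T}p_t$. As in \eqref{eq:key}, $\sum_{t\le T}p_t\,\E h_t(u)\le\varepsilon P_T+c_\varepsilon$. Since $p_t\ge p_T$ and $h_t(u)\ge-LD$,
\begin{equation}\label{eq:anytime}
p_T\,\Reg_{\A'}(T)\le\varepsilon P_T+c_\varepsilon+LD\,(P_T-Tp_T).
\end{equation}
For any $\theta\in(0,1)$, splitting the sum at $T^\theta$ gives $Tp_T\le P_T\le T^\theta+Tp_T/\theta$. Hence $P_T/(Tp_T)\to1$. Dividing \eqref{eq:anytime} by $Tp_T$, which tends to infinity, gives $\Reg_{\A'}(T)/T\le\varepsilon+o(1)$. Theorem~\ref{thm:equiv} bounds the forward regret.
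\end{proof}

\subsection{Deterministic algorithms for convex losses}

Let $\mu_t$ be the law of the move $w_t$ when a sampling algorithm $\A'$ is run on a fixed loss sequence. It is a function of $\ell_1,\dots,\ell_{t-1}$, so a deterministic learner may use it in round $t$. We make no claim about the cost of computing it. In the convex case, the usual device of playing the mean applies (see, for example, \cite{RB}).

\begin{theorem}\label{thm:convex}
Let $\Cc$ be compact and convex, let every $\ell\in\F$ be convex, and let $\A$ have bounded regret. For either sampling algorithm $\A'$, the deterministic algorithm $x_t=\int w\,d\mu_t(w)$ satisfies the bounds proved for $\A'$, including uniform stability, against every adversary.
\end{theorem}
\begin{proof}
On every loss sequence, Jensen's inequality gives $\|x_t-x_{t+1}\|\le\E\|w_t-w_{t+1}\|$ and $\ell(x_t)\le\E\,\ell(w_t)$ for all $\ell\in\F$.
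\end{proof}

\subsection{Deterministic algorithms for arbitrary losses}

Without convexity, the hypothesis itself supplies a substitute for the mean. Property \eqref{eq:dom} below is an approximate form of Fan's notion of convexity \cite{Fan}.

\begin{theorem}\label{thm:det}
Let $\A$ have bounded regret against responsive adversaries. (This includes every deterministic $\A$ with bounded regret.) Then some deterministic algorithm, which does not know $T$, is stable and has bounded regret and bounded forward regret against every adversary.
\end{theorem}
\begin{proof}
Write $\mu(\ell)=\int\ell\,d\mu$. For every probability measure $\mu$ on $\Cc$ and every $\delta>0$, some $x\in\Cc$ satisfies
\begin{equation}\label{eq:dom}
\ell(x)\le\mu(\ell)+\delta\qquad\text{for all }\ell\in\F .
\end{equation}
Otherwise the adversary could answer each move of $\A$ with a loss violating \eqref{eq:dom}. (The choice can be made measurable: each loss violates \eqref{eq:dom} on a relatively open set, and countably many of these sets cover $\Cc$.) After $n$ rounds the total loss of $\A$ would exceed $\mu(\sum_t\ell_t)+\delta n\ge\inf_u\sum_t\ell_t(u)+\delta n$, contradicting \eqref{eq:hyp}.

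Take the laws $\mu_t$ of the algorithm $\A'$ in Theorem~\ref{thm:anytime}. Its stability bound gives $|\mu_{t+1}(\ell)-\mu_t(\ell)|\le LDp_t$ for all $\ell\in\F$. The new algorithm works as follows. At a time $s$, starting with $s=1$, it picks $x$ satisfying \eqref{eq:dom} for $\mu=\mu_s$ and $\delta=\sqrt{p_s}$. It plays $x$ for $\lceil1/\sqrt{p_s}\rceil$ rounds, and then picks again.

\textbf{Stability:} The holding times do not depend on the losses and tend to infinity. So there are $o(T)$ moves, each of length at most $D$.

\textbf{Regret:} In a round $t$ that uses the point picked at time $s$,
\[
\ell_t(x)\le\mu_s(\ell_t)+\sqrt{p_s}\le\mu_t(\ell_t)+LDp_s(t-s)+\sqrt{p_s}\le\mu_t(\ell_t)+(LD+1)\sqrt{p_s}.
\]
The last term tends to $0$ as $t\to\infty$. On every loss sequence, the regret therefore exceeds that of $\A'$ by at most $o(T)$. Theorem~\ref{thm:equiv} bounds the forward regret.
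\end{proof}

\section{Conclusion}\label{sec:conclusion}

The theorem of Saha, Jain and Tewari follows from the single line \eqref{eq:key}. Because the given algorithm sees only losses that the adversary actually played, the argument also reaches classes that are not closed under averaging, where batching does not directly apply.

Batching keeps one advantage. If a deterministic algorithm is wanted for a non-convex proper subclass that is closed under averaging, batching is more direct than Theorem~\ref{thm:det} and gives better rates. It would be interesting to know whether those rates can be attained deterministically for every class.

\end{document}
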